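# Dividing Structured Arithmetic Circuits without Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Darwiche (2024) solve causal unit selection by dividing two arithmetic circuits and maximizing the quotient. Their division relies on determinism, which can make circuits exponentially larger. We determine how much width can be saved by dividing structured circuits without it. Suppose a positive distribution and its reciprocal both have circuits of width $r$ over a common vtree. We show that the distribution then has a deterministic circuit of width at most $16^r$, whatever the number of variables. We also construct such distributions, over $2^{o(r)}$ variables, for which every deterministic, decomposable and smooth circuit has size $2^{\Omega(r)}$, whether or not it is structured. The worst-case deterministic width is therefore $2^{\Theta(r)}$. With only polynomially many variables, we obtain the size bound $2^{r^{1-\delta}}$ for every fixed $\delta\in(0,1)$. Both lower bounds extend to all decomposable and smooth circuits with non-negative parameters whose max-product evaluation has the correct set of maximizers.

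## Introduction

Counterfactual reasoning allows one to rank individuals or policies by how they would respond to an action. The *unit selection problem* asks for the best of them (Li and Pearl 2019). When the causal model is fully specified, a broad class of these problems reduces to *Reverse-MAP* (R-MAP), which maximizes $\Pr(\mathbf e_1\mid\mathbf u,\mathbf e_2)$ over units $\mathbf u$ (Huang and Darwiche 2023).

Huang and Darwiche (2024) solve R-MAP on an arithmetic circuit (AC) in three steps. They obtain circuits for $\Pr(\mathbf U,\mathbf e_1\mathbf e_2)$ and $\Pr(\mathbf U,\mathbf e_2)$, divide corresponding parameters, and evaluate the result with sums replaced by maxima. Their division theorem assumes determinism, and they show that dividing parameters can fail without it. It is also known that computing reciprocals of structured circuits is #P-hard in general (Vergari et al. 2021). Neither fact rules out a much more succinct class of circuits that can be divided by some other rule. We therefore ask: *if a circuit can be divided at all, how far can it be from a deterministic one?*

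We answer this for structured circuits, up to the constant in the exponent. If a positive distribution and its reciprocal have width $r$ over a common vtree, then determinism can be restored at width $16^r$ (Theorem 1). Width $2^{\Omega(r)}$ is sometimes necessary, and the gap in size can be stretched-exponential (Theorem 2). The same examples separate the last two steps of the R-MAP procedure. Their reciprocals cost nothing, yet no small circuit identifies their maximizers by a max-product pass.

The closest precedent for Theorem 1 is due to Bell and Smertnig (2021). They proved, using unit equations, that a weighted automaton over a field has an unambiguous equivalent exactly when its pointwise inverse on its support is also computed by an automaton. Lombardy and Mairesse (2006) proved a max-plus analogue. These results concern one automaton that handles inputs of every length. Over a fixed set of variables every factor has a deterministic circuit, so the whole question is the bound. Our use of irreducible components as states follows Bell and Smertnig's linear hull; see also arXiv:2612.22120, which uses left and right hulls. We use components of nonlinear varieties, which Bézout's inequality lets us count.

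The closest precedents for Theorem 2 concern negation. Göös, Kiefer, and Yuan (2022) proved a quasi-polynomial lower bound for complementing unambiguous automata. Arenas et al. (2026) strengthened it and extended it to unstructured target circuits. Combined with the positivity step below, these results give a quasi-polynomial gap for our question, the largest we know how to derive from published work. Arenas et al. also prove an exponential bound, but its small circuit mixes three variable orders and is not structured.

We begin with definitions and then prove the upper bound. We next construct the examples, prove the lower bound for them, and end with an open question.

## Basics of Structured Circuits

An AC over discrete variables has indicators $\lambda_x$ and parameters as leaves, and $+$-nodes and $*$-nodes elsewhere (Darwiche 2003). Its *size* is its number of edges. Parameters are non-negative unless we call the AC *signed*.

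The *scope* of a node is the set of variables with an indicator at or below it. We assume that nodes with empty scope are parameters. All our ACs are *decomposable* (children of a $*$-node have disjoint scopes) and *smooth* (children of a $+$-node have equal scopes). An AC is *deterministic* if each $+$-node has at most one nonzero child under each complete instantiation.

A *vtree* is a full binary tree whose leaves are the variables (Pipatsrisawat and Darwiche 2008).

**Definition 1 (Structured AC).** A *structured AC of width $r$* has at most $r$ designated nodes $c_{v,k}$ for each vtree node $v$, and a single one for the root. They have the form

$$c_{v,k}=\sum_x\theta_{v,k,x}\,\lambda_x \qquad\text{or}\qquad c_{v,k}=\sum_{i,j}\theta_{v,k,i,j}\;c_{v_1,i}\,c_{v_2,j},$$

according as $v$ is a leaf or has children $v_1,v_2$.

Over $n$ variables with bounded domains, such a circuit has size $O(nr^3)$. An *ordered AC* of width $r$ computes

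$$\alpha^{\top}W_1(x_1)\cdots W_n(x_n)\,\beta$$

with $r\times r$ matrices, as a hidden Markov model does. It is a structured AC of width $r$ when each variable has at most $r$ values.

**Circuit Division.** Inverting the nonzero parameters of a deterministic AC inverts its factor on its support. We will assume only the outcome, namely that the reciprocal has some narrow circuit over the same vtree. Any division method that accepts a constant numerator, preserves the vtree and keeps the width small must provide such a circuit.

**Maximization.** A *complete subcircuit* starts at the root and retains every child of a $*$-node and one child of a $+$-node (Chan and Darwiche 2006; Choi and Darwiche 2017). Its indicators form a complete instantiation, called its *term*. The product of its parameters is its *coefficient*.

The *max-product value* at $\mathbf x$ is obtained by replacing sums with maxima. It is the largest coefficient of a subcircuit with term $\mathbf x$, or zero if there is none. For a deterministic AC it equals the ordinary value.

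**Lemma 1.** *Consider a nonzero AC of size $S$. Some AC of size at most $S$ is positive exactly on the instantiations that maximize its max-product value.*

*Proof.* Label each node with the largest coefficient of a subcircuit rooted at it. Delete every edge from a $+$-node to a child with a smaller label. A complete subcircuit survives exactly when its coefficient is the largest possible. ∎

## Recovering Determinism from Division

Our first result limits what can be gained by dropping determinism. It permits zeros and negative parameters.

**Theorem 1.** *Let $f\ge0$ and $g$ be computed by signed structured ACs of widths $r$ and $s$ over the same vtree. Suppose $g(\mathbf x)=1/f(\mathbf x)$ whenever $f(\mathbf x)\ne0$. Then $f$ has a deterministic structured AC over that vtree, with non-negative parameters and width at most $9^{r+s}$. If $f$ is positive, width $4^{r+s}$ suffices.*

We need two classical facts.

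* **Bézout's inequality** (see Heintz and Schnorr 1980). The common zero set in $\mathbb C^k$ of any family of polynomials of degree at most $D$ has at most $D^k$ irreducible components.
* **Rosenlicht's lemma** (Rosenlicht 1961). Let $P$ and $Q$ be irreducible complex affine varieties. A polynomial function with no zero on $P\times Q$ is the product of a function on $P$ and a function on $Q$.

The proof places the vectors that pass through each vtree node in a variety with few components. The deterministic circuit then only has to remember components.

*Proof.* **Messages.** A *message* at vtree node $v$ is a pair $a=(a',a'')$ of complex vectors. They are indexed by the designated nodes at $v$ in the circuits for $f$ and $g$, respectively, so a message has at most $r+s$ coordinates. An instantiation $\mathbf y$ of the variables below $v$ gives a message $a_v(\mathbf y)$, which lists the values of these nodes. Write

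$$\langle a,b\rangle=a'\cdot b',\qquad \langle a,b\rangle^*=a''\cdot b'',$$

where the dot products are bilinear. Call $a$ and $b$ *compatible* if

$$\langle a,b\rangle\,\bigl(\langle a,b\rangle\langle a,b\rangle^*-1\bigr)=0. \tag{1}$$

If $f$ is positive, omit the first factor. The equation has degree at most $D$ in each argument, where $D=3$ in general and $D=2$ for positive $f$.

At an internal node $v$, the two circuits define a polynomial map $\mu_v$ that combines messages at $v_1,v_2$ into a message at $v$. It is bilinear on each half of a message. Transposing it gives polynomial maps $\nu_{v_1},\nu_{v_2}$ with

$$\langle\mu_v(a_1,a_2),b\rangle=\langle a_1,\nu_{v_1}(b,a_2)\rangle=\langle a_2,\nu_{v_2}(b,a_1)\rangle, \tag{2}$$

and likewise for $\langle\cdot,\cdot\rangle^*$. So if one of the three pairs in (2) is compatible, all are.

A *system* assigns to each $v$ a set $A_v$ of upward messages and a set $B_v$ of downward messages, subject to three conditions.

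1. At a leaf, $A_v$ contains $a_v(x)$ for every value $x$. At the root, $B_v$ contains $(1,1)$.
2. At an internal node, $\mu_v(A_{v_1}\times A_{v_2})\subseteq A_v$, $\ \nu_{v_1}(B_v\times A_{v_2})\subseteq B_{v_1}$ and $\nu_{v_2}(B_v\times A_{v_1})\subseteq B_{v_2}$.
3. Every message in $A_v$ is compatible with every message in $B_v$.

Consider the smallest sets that satisfy the first two conditions. By (2), the two products of any $a\in A_v$ and $b\in B_v$ are $f(\mathbf x)$ and $g(\mathbf x)$ for some $\mathbf x$. These sets therefore form a system. The union of a chain of systems is a system, so by Zorn's lemma we may fix a maximal one.

**Counting components.** We claim that $A_v$ contains every message compatible with all of $B_v$, and vice versa. View $A_v$ and $B_v$ as travelling in opposite directions along the edge above $v$. Add a message compatible with the entire opposite set, and propagate it using Condition 2. New messages only travel away from that edge. Hence each node receives new messages on at most one edge, and each edge carries them in at most one direction.

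Suppose a new message enters an internal node and is compatible with all old messages leaving on the same edge. Take any old messages entering on the other two edges. By Condition 2 and (2), all three pairs formed from this triple are compatible. So each new message leaving the node is compatible with the entire opposite set. By induction, the enlarged sets form a system, and maximality proves the claim.

Thus $A_v$ and $B_v$ are zero sets of polynomials of degree at most $D$. Each has at most $D^{r+s}$ irreducible components.

Let $P$ be a component of $A_v$ and $Q$ a component of $B_v$. Since $P\times Q$ is irreducible, one factor of (1) vanishes on all of it. Hence $\langle\cdot,\cdot\rangle$ is either identically zero or nowhere zero on $P\times Q$. In the second case we call $(P,Q)$ *live*.

Fix a point $b_Q$ in each $Q$. For a live pair and any $b\in Q$, Rosenlicht's lemma gives

$$\langle\cdot,b\rangle\ \text{ is proportional to }\ \langle\cdot,b_Q\rangle\ \text{ on }P. \tag{3}$$

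At the root, choose a component $Q_0$ containing $(1,1)$ and take $b_{Q_0}=(1,1)$.

**The circuit.** A polynomial image of an irreducible set is irreducible. So for all components $P_1\subseteq A_{v_1}$, $P_2\subseteq A_{v_2}$ and $Q\subseteq B_v$, we can fix components

$$P(P_1,P_2)\supseteq\mu_v(P_1\times P_2),\qquad Q_1\supseteq\nu_{v_1}(Q\times P_2),\qquad Q_2\supseteq\nu_{v_2}(Q\times P_1).$$

Give each instantiation $\mathbf y$ below $v$ one *label*, a component containing $a_v(\mathbf y)$. Labels are chosen arbitrarily at leaves and by the rule $P(P_1,P_2)$ elsewhere. We build a node $c_{v,P,Q}$ whose value is $\langle a_v(\mathbf y),b_Q\rangle$ if $\mathbf y$ has label $P$, and zero otherwise. At a leaf this is a weighted sum of indicators.

At an internal node, fix $P_1,P_2,Q$ and let $P=P(P_1,P_2)$. We claim that for some constant $\theta$,

$$\langle\mu_v(a_1,a_2),b_Q\rangle=\theta\,\langle a_1,b_{Q_1}\rangle\,\langle a_2,b_{Q_2}\rangle\qquad\text{on }P_1\times P_2.$$

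If $(P,Q)$ is not live, take $\theta=0$. Otherwise the left side has no zero, so Rosenlicht's lemma writes it as $T_1(a_1)T_2(a_2)$. Fix any $a_2\in P_2$. By (2), $T_1$ is a nonzero multiple of $\langle\cdot,\nu_{v_1}(b_Q,a_2)\rangle$, whose second argument lies in $Q_1$. So $(P_1,Q_1)$ is live, and (3) makes $T_1$ proportional to $\langle\cdot,b_{Q_1}\rangle$. The same argument applies to $T_2$, which proves the claim.

We can therefore set

$$c_{v,P,Q}=\sum_{P_1,P_2:\ P(P_1,P_2)=P}\theta\;c_{v_1,P_1,Q_1}\;c_{v_2,P_2,Q_2},$$

where $\theta,Q_1,Q_2$ depend on $P_1,P_2,Q$. At the root, merge the sums for all $P$ with $Q=Q_0$. The result computes $f$. It is deterministic because every instantiation has one label, and its width is at most $D^{2(r+s)}$.

Finally, replace each complex parameter by its absolute value. By determinism, every node now computes the absolute value of what it computed before. The root still computes $f$. ∎

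Theorem 1 asserts existence only. We do not bound the time needed to find the circuit.

## Circuits that Divide without Determinism

We now show that the exponential in Theorem 1 cannot be avoided, even if the deterministic circuit may abandon the vtree.

**Theorem 2.** *Fix $\delta\in(0,1)$. There is a constant $c>0$ such that each case below holds for infinitely many $r$. There is a positive distribution $\Pr$ over $n$ variables with 16 values each, such that $\Pr$ and $1/\Pr$ have ordered ACs of width $r$ with the same structure and non-negative parameters, and*

*(a) $n\le2^{r^\delta}$, and every deterministic AC for $\Pr$ has size at least $2^{cr}$;*

*(b) $n\le r^{1/c}$, and every deterministic AC for $\Pr$ has size at least $2^{r^{1-\delta}}$.*

*Both bounds hold for every decomposable and smooth AC with non-negative parameters whose max-product value has the same set of maximizers as $\Pr$.*

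A function with values $\pm1$ is its own reciprocal. We build one with a narrow signed circuit, hide its inputs behind a linear code, and then remove the negative parameters.

**A Sign Function.** Let

$$\varphi(y_1,y_2,y_3,y_4)=\tfrac12\bigl(y_1(y_3+y_4)+y_2(y_3-y_4)\bigr).$$

This maps $\{\pm1\}^4$ to $\{\pm1\}$ and equals $1$ at the all-ones input. It becomes $-1$ if we negate $y_1$ alone, $y_3$ alone, or $y_2$ and $y_4$ together. Up to relabeling, it is the function that Ambainis (2006) iterated to separate degree from quantum query complexity. We iterate it unevenly, which keeps the width small.

For integers $h,d\ge0$, let $w(h,d)=\sum_{j\le d}\binom hj$. We define $\Phi_{h,d}$ on sign matrices with $2^h$ rows and $w(h,d)$ columns. If $h=0$ or $d=0$, there is one column, and $\Phi_{h,d}$ is the product of its entries. Otherwise, split the rows into halves and the columns into sets of sizes $w(h-1,d)$ and $w(h-1,d-1)$. Then set

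$$\Phi_{h,d}\begin{pmatrix}Z_1&Z_2\\Z_3&Z_4\end{pmatrix}=\varphi\bigl(\Phi_{h-1,d}(Z_1),\ \Phi_{h-1,d-1}(Z_2),\ \Phi_{h-1,d}(Z_3),\ \Phi_{h-1,d-1}(Z_4)\bigr).$$

Write $N=2^h$, $w=w(h,d)$ and $\Phi=\Phi_{h,d}$. Note that $\Phi=1$ at the all-ones matrix.

**Lemma 2.**

*(i) There are fixed real $w\times w$ matrices $H_t$ such that*
$$\Phi(Z)=\mathbf 1^\top D_1H_1D_2\cdots H_{N-1}D_N\mathbf 1,$$
*where $D_t$ is the diagonal matrix holding row $t$ of $Z$.*

*(ii) The entries can be partitioned into $B\ge Nw/2^d$ groups, each of size at most $2^d$, such that negating any one group of the all-ones matrix gives $\Phi=-1$.*

*Proof.* If $h=0$ or $d=0$, take $H_t=1$ and singleton groups. Otherwise we use induction.

For (i), run the representations of $\Phi_{h-1,d}$ and $\Phi_{h-1,d-1}$ side by side on each half of the rows, using block-diagonal matrices. Between the halves use

$$H_{N/2}=\tfrac12\begin{pmatrix}J&J\\J&-J\end{pmatrix},$$

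where each $J$ is an all-ones block of the appropriate shape. The product is $\frac12(y_1y_3+y_1y_4+y_2y_3-y_2y_4)$, as required.

For (ii), keep the groups of $Z_1$ and $Z_3$, and merge each group of $Z_2$ with the corresponding group of $Z_4$. Negating a group then negates $y_1$, or $y_3$, or both $y_2$ and $y_4$. Merged groups have size at most $2\cdot2^{d-1}$. The number of groups is at least

$$2\cdot2^{h-1-d}\,w(h-1,d)+2^{h-d}\,w(h-1,d-1)=2^{h-d}\,w.\qquad∎$$

**Hiding the Signs.** A circuit that sees the entries of $Z$ could simply follow the recursion. We prevent this with a linear encoding, a device that Arenas et al. (2026) also use against unstructured circuits.

Identify the 16 values of a variable with $\mathbb F_2^4$, and let $M=12w$. Fix a linear map

$$G:(\mathbb F_2^4)^M\to\mathbb F_2^{2w}$$

that remains surjective when restricted to any $M/4$ of the variables, the others being zero. A random map has this property with positive probability. Indeed, a given nonzero linear functional annihilates the image of a given set of $3w$ variables with probability $2^{-12w}$. There are fewer than $2^{2w}$ such functionals and $\binom{12w}{3w}\le2^{9.8w}$ such sets.

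Our $n=NM$ variables form $N$ consecutive *blocks* of size $M$. Applying $G$ to block $t$ gives $w$ pairs of bits $(p_{tj},q_{tj})$. Define

$$Z_{tj}=(-1)^{p_{tj}q_{tj}},\qquad F(\mathbf x)=\Phi(Z).$$

We have

$$(-1)^{pq}=\tfrac12\bigl(1+(-1)^p+(-1)^q-(-1)^{p+q}\bigr).$$

By linearity, each of $1$, $(-1)^p$, $(-1)^q$ and $(-1)^{p+q}$ is a product of functions of single variables. So $D_t$ is a product of diagonal $4w\times4w$ matrices, one for each variable of block $t$, placed between two fixed matrices. Absorbing all fixed matrices and vectors into their neighbors, Lemma 2(i) gives

$$F(\mathbf x)=\bigl(W_1(x_1)\cdots W_n(x_n)\bigr)_{11}$$

for real $k\times k$ matrices, where $k=4w$.

**Removing Negative Parameters.** This step is a classical device of Turakainen (1969); see also Hrubeš (2020). Let $E$ be the $2k\times2k$ matrix with all entries $1/(2k)$, and let

$$\iota(W)=\tfrac12\begin{pmatrix}W&-W\\-W&W\end{pmatrix}.$$

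Then $E^2=E$, $\ E\,\iota(W)=\iota(W)E=0$ and $\iota(W)\iota(W')=\iota(WW')$. Choose $\eta>0$ so small that every matrix $E+\eta\,\iota(W_i(x_i))$ is non-negative and $\varepsilon=k\eta^n<1$. The product of these matrices is $E+\eta^n\iota(W_1\cdots W_n)$. Its entries $(1,1)$ and $(1,k+1)$ are

$$\frac{1+\varepsilon F(\mathbf x)}{2k}\qquad\text{and}\qquad\frac{1-\varepsilon F(\mathbf x)}{2k}.$$

Since $F^2=1$, the product of these two entries is constant. We have proved the following.

**Proposition 1.** *Let $\Pr\propto1+\varepsilon F$. Then $\Pr$ and $1/\Pr$ have ordered ACs of width $r=8w$ with non-negative parameters, which differ only in their final vector. The maximizers of $\Pr$ are the instantiations with $F=1$.*

## A Lower Bound for Maximizing Circuits

The usual method cuts each complete subcircuit once and counts rectangles (Bova et al. 2016). A single cut in our variable order cannot give the bound we want. Across such a cut $F$ has rank $O(r)$, so it splits into $2^{O(\sqrt r\log r)}$ constant rectangles (Lovett 2016).

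We instead cut each subcircuit several times per block, in the spirit of Alon and Maass (1988). We then embed unique disjointness in the groups of Lemma 2, following an idea of Nisan and Wigderson (1995). The next lemma and its proof are due to Kaibel and Weltge (2015).

**Lemma 3.** *Let $\mathcal D$ be a set of pairs $(\alpha,\beta)$ of disjoint subsets of $\{1,\dots,m\}$. Suppose $|\alpha\cap\beta'|\ne1$ for all $(\alpha,\beta),(\alpha',\beta')\in\mathcal D$. Then $|\mathcal D|\le2^m$.*

*Proof.* The case $m=0$ is clear. Let $\mathcal D_1$ contain the pairs of $\mathcal D$ with $m\notin\beta$ for which either $m\in\alpha$ or $(\alpha\cup\{m\},\beta)\notin\mathcal D$. Define $\mathcal D_2$ symmetrically. A pair in neither set would put both $(\alpha\cup\{m\},\beta)$ and $(\alpha,\beta\cup\{m\})$ in $\mathcal D$, contrary to the hypothesis. On each $\mathcal D_i$, deleting $m$ is injective and preserves the hypothesis. By induction, each has at most $2^{m-1}$ pairs. ∎

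**Proposition 2.** *If a decomposable and smooth AC of size $S$ with non-negative parameters is positive exactly where $F=1$, then*

$$\log_2(2S+1)\ \ge\ \frac{w}{165\,(d+2)\,2^d}.$$

*Proof.* Let $\ell=24(d+2)$ and $\tau=M/\ell$. If $\tau\le1$, the right side is less than $1$ and the claim is trivial. So assume $\tau>1$.

Remove identically zero nodes and drop the remaining parameters. Make every $*$-node binary, treating one with a single child as a $+$-node. This preserves the support and leaves at most $2S$ edges. Every scope is now nonempty, so each complete subcircuit is a tree with one leaf per variable.

**Cutting subcircuits.** The *$t$-level* of a node is $\lfloor m/\tau\rfloor$, where $m$ is the number of variables of block $t$ in its scope. *Mark* an edge if, for some $t$, the child has a positive $t$-level that is smaller than its parent's. By smoothness, only edges leaving $*$-nodes are marked.

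Fix a complete subcircuit and a block $t$. Below a node of $t$-level $j\ge1$, at most $2j-2$ edges are marked because of $t$. This follows by induction:

* If two children have positive levels $j_1,j_2$, then $j_1+j_2\le j$. The count is at most $2+(2j_1-2)+(2j_2-2)\le2j-2$.
* If one child has a positive level $j_1$, the count is at most $2j_1-2$, plus one when $j_1<j$.
* If no child has a positive level, the count is zero.

The root has level $\ell$, so the subcircuit contains at most $2\ell N$ marked edges in all.

Cutting these edges splits the subcircuit into *pieces*. Each piece contains fewer than $3\tau$ variables of block $t$. This is clear if its top node has $t$-level zero. Otherwise, descend in the subcircuit from the top node through children of the same level for as long as possible. Fewer than $\tau$ variables of the block are left behind. Leaves have level zero, so the descent ends at a $*$-node. Each of its two children either is cut off or has fewer than $\tau$ variables of the block.

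The *signature* of a complete subcircuit is its set of marked edges. There are at most $(2S+1)^{2\ell N}$ signatures. The scopes below distinct edges of a signature are disjoint or strictly nested. Hence the signature determines the variables of each piece and how the pieces are attached. Corresponding pieces can therefore be exchanged freely among subcircuits with the same signature.

Let $R_\sigma$ be the set of terms of subcircuits with signature $\sigma$. We have shown that $R_\sigma$ is a Cartesian product over the pieces. The union of these sets is $F^{-1}(1)$.

**Coloring pieces.** Fix $\sigma$ and color each piece red or blue, independently and uniformly. Call a block *balanced* if at least $M/4$ of its variables receive each color. The numbers of its variables in the pieces have squares that sum to at most $3\tau M$. By Hoeffding's inequality, the block is unbalanced with probability at most

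$$2\exp\!\left(-\frac{2(M/4)^2}{3\tau M}\right)=2e^{-(d+2)}\le2^{-(d+1)}.$$

Call a group *good* if all blocks that it meets are balanced. A group meets at most $2^d$ blocks, so it is good with probability at least $1/2$. Fix a coloring whose set $\mathcal K$ of good groups has size at least $B/2$.

**Measuring $R_\sigma$.** Consider the following distribution on $\mathbf x$, which does not depend on $\sigma$. For each group $i$, independently choose $(\alpha_i,\beta_i)$ uniformly from $\{(0,0),(0,1),(1,0)\}$. Assign this pair to $(p_{tj},q_{tj})$ at every entry of the group. Then choose $\mathbf x$ uniformly among the instantiations that encode these bits. Every entry of $Z$ is $1$, so $F(\mathbf x)=1$.

Let $i\in\mathcal K$. By the choice of $G$, some vector $\mathbf e_i$ supported on red variables encodes $(1,0)$ on group $i$ and $(0,0)$ elsewhere. Likewise, some $\mathbf e_i'$ supported on blue variables encodes $(0,1)$ on group $i$ and $(0,0)$ elsewhere. By linearity, we may sample

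$$\mathbf x=\mathbf x^\circ+\sum_{i\in\mathcal K}\alpha_i\mathbf e_i+\sum_{i\in\mathcal K}\beta_i\mathbf e_i'.$$

Here $\mathbf x^\circ$ is drawn independently by the same procedure, with the pairs of all good groups set to $(0,0)$.

Fix $\mathbf x^\circ$, and let $\alpha,\beta$ range over all subsets of $\mathcal K$. The red variables depend only on $\alpha$, and the blue variables only on $\beta$. So the pairs $(\alpha,\beta)$ with $\mathbf x\in R_\sigma$ form a Cartesian product.

If $|\alpha\cap\beta|=1$, exactly one group of $Z$ is negated. Then $F(\mathbf x)=-1$ and $\mathbf x\notin R_\sigma$. By Lemma 3, the product thus contains at most $2^{|\mathcal K|}$ of the $3^{|\mathcal K|}$ equally likely disjoint pairs. Hence $R_\sigma$ has probability at most $(2/3)^{B/2}$.

The sets $R_\sigma$ together have probability one, so

$$(2S+1)^{2\ell N}\ge(3/2)^{B/2}.$$

The claim follows from $B\ge Nw/2^d$ and $96/\log_2(3/2)<165$. ∎

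*Proof of Theorem 2.* Use the distribution of Proposition 1, for which $r=8w$ and $n=12w\,2^h$. By Lemma 1, Proposition 2 bounds the size of every AC whose max-product value has the correct maximizers. This includes every deterministic AC for $\Pr$.

For (a), fix an integer $d>1/\delta$ and let $h$ grow. Then $w=\Theta(h^d)$, so $n=2^{O(r^{1/d})}\le2^{r^\delta}$ for large $h$. Proposition 2 gives $S\ge2^{\Omega(r)}$.

For (b), fix an integer $\kappa\ge2^{2/\delta}$, put $h=\kappa d$, and let $d$ grow. Then $w\ge\binom hd\ge\kappa^d$, so $2^d\le w^{\delta/2}$ and $n\le12w^{\kappa+1}$. Proposition 2 gives $\log_2S=\Omega(r^{1-\delta/2}/\log r)$, which exceeds $r^{1-\delta}$ for large $r$. ∎

We can now combine the two theorems.

**Corollary 1.** *Consider positive distributions that, together with their reciprocals, have structured ACs of width at most $r$ over a common vtree. The worst-case width of a narrowest deterministic structured AC for such a distribution is $2^{\Theta(r)}$.*

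*Proof.* Theorem 1 gives $16^r$. For the lower bound take $d=2$, so that $n=2^{O(\sqrt r)}$. A deterministic AC of width $r'$ has size $O(nr'^3)$, which forces $r'=2^{\Omega(r)}$. Consecutive widths $8w(h,2)$ differ by a bounded factor, so the bound holds for all large $r$. ∎

**R-MAP.** Treat our variables as unit variables with a uniform prior, and add an outcome with $\Pr(y\mid\mathbf u)=(1+\varepsilon F(\mathbf u))/2$. This score and its reciprocal have ordered ACs of width $r$. Yet the bounds of Theorem 2 apply to every AC whose max-product value is largest exactly at the optimal units. These bounds concern representing the set of optimal units. They do not say that finding one is hard.

**Approximation.** The distribution in Proposition 1 is exponentially close to uniform. With signed parameters this is unnecessary. The factors $s+tF$ with $s>|t|$ share one signed structure of width $4w+1$, and they are closed under division because $F^2=1$. With non-negative parameters, independent copies give a width bound that survives approximation.

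**Theorem 3.** *There is a constant $c>0$ such that, for infinitely many $r$ and every $K\ge1$, some positive distribution $f$ has the following properties. Both $f$ and $1/f$ have ordered ACs of width $r$ with non-negative parameters, in the same order. Every deterministic ordered AC in that order whose factor $g$ satisfies $f\le g\le Kf$ has width at least $2^{cr}$.*

*Proof.* Take $d=2$ in Proposition 1. Let $\rho=(1+\varepsilon)/(1-\varepsilon)$ and $\gamma=\rho^{-1/(2n)}$. Let $f$ be the product of $m$ consecutive independent copies of $\Pr$, where $\gamma^{-m}>K$. Concatenation gives circuits of width $r$ for $f$ and $1/f$.

View the circuit for $g$ as a layered graph of width $r'$. A complete path has weight at most the value of $g$ on its instantiation. By determinism, each value of $g$ is attained by one path.

Fix a copy and nodes $p,q$ at its two ends. Let $\omega>0$ be the largest weight of a path from $p$ to $q$, ignoring pairs with no positive path. Call an edge *tight* if it lies on such a path of weight at least $\gamma\omega$.

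Let $\pi(u)$ be the largest weight of a path from $p$ to $u$. A tight edge from $u$ to $v$ of weight $\theta$ satisfies $\pi(u)\theta\ge\gamma\pi(v)$. Multiplying these inequalities, every path of tight edges from $p$ to $q$ has weight at least $\gamma^n\omega=\rho^{-1/2}\omega$.

Call $(p,q)$ *safe* if all these paths have $F=1$. For one copy, the instantiations of the tight paths of all safe pairs form the support of an AC of size $O(nr'^4)$. Suppose $r'<2^{cr}$, with $c$ small and $r$ large. By Proposition 2, this support misses some instantiation with $F=1$. Choose one in every copy, and take the path that attains $g$ on their concatenation.

Now replace each copy's segment of this path, keeping its endpoints.

* If the pair is safe, the segment weighs less than $\gamma\omega$. Replace it by a heaviest path. This does not increase $f$.
* If the pair is unsafe, replace the segment by a tight path with $F=-1$. The weight falls by a factor of at most $\rho^{1/2}$, while $f$ falls by a factor of $\rho$.

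The ratio of path weight to $f$ starts at $1$ or more, and each replacement multiplies it by at least $1/\gamma$. It ends above $K$, which contradicts $g\le Kf$. ∎

The number of copies here is very large, so Theorem 3 separates widths and not sizes.

## Conclusion

We have measured how far the determinism assumption in circuit division can be relaxed for structured circuits. A positive distribution that shares a vtree and width $r$ with its reciprocal can be made deterministic at width $2^{O(r)}$, and this is optimal up to the constant in the exponent. The examples also show that a small reciprocal does not supply the max-product circuit needed in the last step of R-MAP.

One question remains open. Our family is closed under repeated division only when negative parameters are allowed. We do not know whether a family of structured circuits with non-negative parameters can be closed under repeated division and still be exponentially smaller than deterministic circuits.
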